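\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\e}{\mathrm{e}}

\title{Concentration of Missing Mass, One Draw at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof, from first principles, of Skorski's weighted-variance bound on the moment generating function of the \emph{missing mass}. Bernoulli's inequality, used once per draw, replaces the theory of negative dependence, and no moment series is needed. The original statement is false for negative arguments. We correct one sign, which makes the bound true on the whole real line and strengthens it for positive arguments.
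\end{abstract}

\section{Introduction}

\subsection{Missing Mass Problem}

Let $S_n=(Y_1,\ldots,Y_n)$ consist of $n\geqslant 1$ independent draws from $\{1,\ldots,m\}$, the value $i$ having probability $p_i$. The chance that one more draw brings a new value is the \emph{missing mass}
\begin{align}
M=\sum_{i=1}^m X_i,\qquad X_i=p_i\cdot\mathbb{I}(i\notin S_n).
\end{align}
Its study goes back to Good's work on unseen species~\cite{good}. We write $q_i=(1-p_i)^n$ for the probability that $i$ is unseen, so that $\Var[X_i]=p_i^2q_i(1-q_i)$.

The terms $X_i$ are dependent, which complicates the study of $M-\E M$. Gaussian tails were first proved by McAllester and Schapire~\cite{ms}. The sharper bounds of~\cite{mo,bk} and the distribution-dependent bounds of~\cite{bbo} all rest on the comparison
\begin{align}\label{eq:comparison}
\E\,\e^{tM}\leqslant\prod_{i=1}^m\E\,\e^{tX_i},\qquad t\in\mathbb{R},
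\end{align}
which they take from the theory of \emph{negative association}~\cite{jp,dr}.

Skorski~\cite{skorski} also starts from \eqref{eq:comparison}, and refines the bounds of~\cite{bbo} by weighting the variances. Let $\phi(x)=(\e^x-1-x)/x^2$, with $\phi(0)=1/2$, and put
\begin{align}\label{eq:weights}
\theta_i(t)=q_i\,\phi(tp_iq_i)+(1-q_i)\,\phi(tp_i(1-q_i)),\qquad
\sigma^2(t)=2\sum_i\theta_i(t)\Var[X_i].
\end{align}
His main result~\cite[Theorem 2]{skorski}, stated for every real $t$, is
\begin{align}\label{eq:original}
\E\,\e^{t(M-\E M)}\leqslant\left(1+\frac{t^2\sigma^2(t)}{2m}\right)^m\leqslant\exp\left(\frac{t^2\sigma^2(t)}{2}\right).
\end{align}

This note proves that result, with a necessary correction for $t<0$, by a direct calculation that covers both signs of $t$. The comparison \eqref{eq:comparison} is not assumed. It follows from an induction on the sample size whose step is a single chain of inequalities.

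\subsection{Our Contribution}

\subsubsection{Mistake for Negative Arguments in~\cite{skorski}}

We first settle what can be proved. The argument in~\cite{skorski} replaces the terms $t^k\E\xi^k$ of a Taylor series by $t^k\E|\xi|^k$. For odd $k$ and negative $t$ this goes in the wrong direction, and the conclusion fails too.

\begin{proposition}[Failure for negative $t$]\label{prop:false}
If $M$ is not almost surely constant, the first inequality in \eqref{eq:original} fails for all sufficiently negative $t$. Moreover, for $n=1$, $p_1=1/10$, $p_2=\cdots=p_{91}=1/100$ and $t=-100$,
\begin{align}
\E\,\e^{t(M-\E M)}>\exp\Big(\frac{t^2}{2}\sum_i\Var[X_i]\Big)\geqslant\exp\Big(\frac{t^2\sigma^2(t)}{2}\Big).
\end{align}
\end{proposition}

The example also rules out $\sum_i\Var[X_i]$ as a sub-Gaussian variance factor for the lower tail. That factor appears in~\cite[Corollary 2]{skorski} and as the first of two alternatives in~\cite[Proposition 3.7]{bbo}. The second alternative there, $\sum_ip_i^2\e^{-np_i}$, is unaffected.

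\subsubsection{Technical Result: Products over Unseen Values}

The variable $\e^{tM}$ is a product over the unseen values, and a draw simply sets one factor to $1$. Bernoulli's inequality bounds the average effect of this by another product of the same form, so the step can be repeated. We say that numbers are \emph{of one sign} if they are all nonnegative or all nonpositive.

\begin{theorem}[Products over unseen values]\label{thm:product}
If $a_1,\ldots,a_m>-1$ are of one sign, then
\begin{align}\label{eq:product}
\E\prod_{i\notin S_n}(1+a_i)\leqslant\prod_{i=1}^m\big(1+(1-p_i)^na_i\big).
\end{align}
\end{theorem}

The choice $a_i=\e^{tp_i}-1$ gives \eqref{eq:comparison}. The inequality itself is a known consequence of negative association. Our contribution is the proof, which we have not found in the literature.

\begin{remark}[Earlier proofs]
We know of three other routes.

The usual one~\cite{dr,jp} has four steps. The indicators of a single draw are negatively associated (the zero-one lemma). This property passes to independent unions. It passes to monotone functions of disjoint blocks. Finally, it implies a product inequality. The case $n=1$ of \eqref{eq:product} follows from the first and last steps. Our point is that this special case reproduces itself from draw to draw, so general monotone functions and closure properties are never needed.

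The shortest earlier argument for both signs that we know is Janson's~\cite[Example 2 and Theorem 4]{janson}. It is written for unweighted counts and adapts to weights. For each value it builds a second sample by redrawing all occurrences of that value. One checks that this sample has the required conditional law and is ordered against the first, and then inducts over the values. Our proof has no second sample to construct and no conditional law to identify.

For $a_i\geqslant0$ there is also a quick proof in the manner of Panconesi and Srinivasan~\cite{ps}: expand over subsets $A$ and use $(1-\sum_{i\in A}p_i)^n\leqslant\prod_{i\in A}q_i$, which is again Bernoulli's inequality. For negative $a_i$ the terms alternate in sign, so the lower tail needs a separate argument. We avoid this by never expanding the product.
\end{remark}

\subsubsection{Application: Concentration Bounds for Missing Mass}

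The corrected weights differ from \eqref{eq:weights} by one minus sign.

\begin{theorem}[Concentration of missing mass]\label{thm:main}
For real $t$ put
\begin{align}
\tilde\theta_i(t)=q_i\,\phi(-tp_iq_i)+(1-q_i)\,\phi(tp_i(1-q_i)),\qquad
\tilde\sigma^2(t)=2\sum_i\tilde\theta_i(t)\Var[X_i].
\end{align}
Then $0\leqslant\tilde\sigma^2(t)\leqslant\sigma^2(|t|)$ and
\begin{align}\label{eq:main}
\E\,\e^{t(M-\E M)}\leqslant\left(1+\frac{t^2\tilde\sigma^2(t)}{2m}\right)^m\leqslant\exp\left(\frac{t^2\tilde\sigma^2(t)}{2}\right).
\end{align}
In particular, \eqref{eq:original} holds exactly as stated for $t\geqslant0$, and it holds for all real $t$ with $\sigma^2(|t|)$ in place of $\sigma^2(t)$.
\end{theorem}

\begin{remark}[Comparison with~\cite{skorski}]
The argument of~\cite{skorski} has two natural repairs. Keeping absolute moments and replacing $t$ by $|t|$ leads to $\sigma^2(|t|)$. Keeping signed moments leads to $\tilde\sigma^2(t)$. Theorem~\ref{thm:main} contains both.

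Besides negative association, that argument uses a Rosenthal-type bound for independent sums~\cite[Theorem 1]{skorski}, computes the moments of every order, and sums the resulting series. The Rosenthal-type bound is the AM--GM inequality for moment generating functions, written as a power series. We keep the AM--GM step, which is also found in Hoeffding~\cite{hoeffding}. The series can be dropped, because each $X_i$ takes only two values.
\end{remark}

The correction does not cost us the two-sided Gaussian tails deduced in~\cite[Remark 2]{skorski}. Essentially the same deduction gives the following. Better constants are known~\cite{mo,bk}.

\begin{corollary}[Gaussian tails]\label{cor:tails}
For every $\epsilon>0$ and either choice of sign,
\begin{align}
\Pr[\pm(M-\E M)\geqslant\epsilon]\leqslant\exp\big(-(1-1/\e)\,n\epsilon^2\big).
\end{align}
\end{corollary}

\section{Preliminaries}

Bernoulli's inequality, in the form also named after Weierstrass, says that
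\begin{align}\label{eq:bernoulli}
1+\sum_jx_j\leqslant\prod_j(1+x_j)\qquad\text{for } x_j\geqslant-1 \text{ of one sign}.
\end{align}
To see it, multiply in the nonnegative factors $1+x_j$ one at a time, using $(1+s)(1+x)\geqslant1+s+x$ whenever $sx\geqslant0$.

The function $\phi$ is positive and increasing, because $\phi(x)=\int_0^1(1-u)\e^{ux}\,\mathrm{d}u$.

\section{Proofs}

The main result is proved in full in the first two subsections.

\subsection{Proof of Theorem~\ref{thm:product}}

We induct on $n$, for all admissible $a_1,\ldots,a_m$ at once. For the empty sample both sides equal $\prod_i(1+a_i)$.

Assume \eqref{eq:product} for $n$ draws, and put $b_i=(1-p_i)^na_i>-1$. If the first of $n+1$ draws equals $j$, then our product is the corresponding product for the other $n$ draws, with $a_j$ replaced by $0$. These coefficients are still admissible, so
\begin{align*}
\E\prod_{i\notin S_{n+1}}(1+a_i)
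&\leqslant\sum_jp_j\prod_{i\neq j}(1+b_i)
=\Big(1-\sum_j\frac{p_jb_j}{1+b_j}\Big)\prod_i(1+b_i)\\
&\leqslant\prod_i\Big(1-\frac{p_ib_i}{1+b_i}\Big)(1+b_i)
=\prod_i\big(1+(1-p_i)b_i\big).
\end{align*}
The first equality uses $\sum_jp_j=1$. The second inequality is \eqref{eq:bernoulli} for $x_j=-p_jb_j/(1+b_j)$. These numbers all lie in $[-1,0]$ if the $a_j$ are nonnegative, and all in $[0,\infty)$ otherwise. The last product is the right side of \eqref{eq:product} for $n+1$ draws.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\xi_i=X_i-\E X_i$. It equals $-p_iq_i$ with probability $1-q_i$, and $p_i(1-q_i)$ with probability $q_i$. Since $\e^x=1+x+x^2\phi(x)$ and $\E\xi_i=0$,
\begin{align*}
\E\,\e^{t\xi_i}
&=1+t^2p_i^2\big[(1-q_i)q_i^2\,\phi(-tp_iq_i)+q_i(1-q_i)^2\,\phi(tp_i(1-q_i))\big]\\
&=1+t^2\tilde\theta_i(t)\Var[X_i].
\end{align*}
The numbers $a_i=\e^{tp_i}-1$ exceed $-1$ and are of one sign, so Theorem~\ref{thm:product} gives \eqref{eq:comparison}. Multiply it by $\e^{-t\E M}$, then apply the AM--GM inequality and $1+x\leqslant\e^x$:
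\begin{align*}
\E\,\e^{t(M-\E M)}
\leqslant\prod_{i=1}^m\big(1+t^2\tilde\theta_i(t)\Var[X_i]\big)
\leqslant\Big(1+\frac{t^2\tilde\sigma^2(t)}{2m}\Big)^m
\leqslant\e^{t^2\tilde\sigma^2(t)/2}.
\end{align*}
Finally, $0<\tilde\theta_i(t)\leqslant\theta_i(|t|)$ because $\phi$ is positive and increasing.\qed

\subsection{Proof of Proposition~\ref{prop:false}}

For $t<0$ we have $\theta_i(t)\leqslant\phi(0)=1/2$, hence $\sigma^2(t)\leqslant\sum_i\Var[X_i]$. The middle term of \eqref{eq:original} therefore grows at most polynomially as $t\to-\infty$. If $M$ is not constant, it takes some value below its mean with positive probability, and the left side grows exponentially. This proves the first claim.

In the example, $M=1-p_{Y_1}$ equals $0.9$ with probability $0.1$ and $0.99$ otherwise. Thus $\E M=0.981$, and at $t=-100$
\begin{align*}
\E\,\e^{t(M-\E M)}\geqslant0.1\cdot\e^{8.1}>300.
\end{align*}
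On the other hand, $\sum_i\Var[X_i]=\sum_ip_i^3(1-p_i)=0.0009891<10^{-3}$, so
\begin{align*}
\exp\Big(\frac{t^2\sigma^2(t)}{2}\Big)\leqslant\exp\Big(\frac{t^2}{2}\sum_i\Var[X_i]\Big)<\e^5<150.
\end{align*}
This proves the second claim.\qed

\subsection{Proof of Corollary~\ref{cor:tails}}

Let $|t|\leqslant n$. Then $\tilde\theta_i(t)\leqslant\phi(np_i)$ and $\Var[X_i]\leqslant p_i^2\e^{-np_i}$. Since $u\e^{-u}\leqslant1/\e$,
\begin{align*}
\tilde\theta_i(t)\Var[X_i]\leqslant\frac{1-(1+np_i)\e^{-np_i}}{n^2}
=\frac1{n^2}\int_0^{np_i}u\e^{-u}\,\mathrm{d}u\leqslant\frac{p_i}{\e n}.
\end{align*}
Summing over $i$ and using \eqref{eq:main} gives $\E\,\e^{t(M-\E M)}\leqslant\exp(t^2/(\e n))$. For $\epsilon\leqslant1$ take $t=\pm n\epsilon$. Markov's inequality then bounds the corresponding tail by $\exp(-n\epsilon^2+n\epsilon^2/\e)$. For $\epsilon>1$ both tails vanish, as $0\leqslant M\leqslant1$.\qed

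\end{document}
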